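# One-dimensional convolution smoothing for absolute value equations associated with arbitrary convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual smoothing functions for the absolute value associated with second-order cone are convolutions along a single line. We ask whether this construction works for an arbitrary closed convex cone in $\mathbb R^n$. For $n\le 3$ it does: almost every direction gives a continuously differentiable function, whatever the kernel. For every $n\ge4$ there is a proper cone for which no direction and no kernel does. In $\mathbb R^4$ this cone can be taken arbitrarily close to the second-order cone, and the obstruction is of Besicovitch type. Bending the line repairs the construction. For each given cone, in any dimension, convolution along an explicit random $C^\infty$ curve, as close to a line as desired, is almost surely continuously differentiable. Consequently, a smoothing Newton algorithm based on a one-dimensional integral converges globally for $Ax+B|x|=b$ over any closed convex cone, provided $\sigma_{\min}(A)>\sigma_{\max}(B)$.

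**Keywords:** Convex cone; Absolute value equations; Smoothing Newton algorithm; Besicovitch set

## 1. Introduction

Nguyen, Saheya, Chang and Chen [16] give a unified construction of smoothing functions for the absolute value equation associated with second-order cone (SOCAVE). They convolve $|t|$ with a kernel on the real line and apply the result to the spectral values. Although this seems to need a spectral decomposition, it can be written as a one-dimensional integral that makes sense for every cone. This raises two questions. (i) Does every closed convex cone have a direction along which this integral is a smoothing function? (ii) If not, is there another one-dimensional convolution that works for every cone? We answer both, after recalling the setting.

The absolute value equation is
$$Ax+B|x|=b,\tag{1}$$
where $A,B\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The componentwise case goes back to Rohn [20] and to Mangasarian and Meyer [13]. Second-order cones are treated in [15,16], and circular cones in [14]. For a closed convex cone $K\subset\mathbb R^n$, let $P$ and $Q$ be the projections onto $K$ and its polar $K^\circ$, and put
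$$|x|:=P(x)-Q(x)=2P(x)-x.$$
This covers all the cases just mentioned.

A *kernel* is a probability density $d$ on $\mathbb R$ with $\int|s|d(s)\,ds<\infty$. Given a continuous curve $\gamma:\mathbb R\to\mathbb R^n$ of at most linear growth, define
$$\Phi(\mu,x):=\int_{-\infty}^{\infty}|x-\mu\gamma(s)|\,d(s)\,ds,\qquad \mu>0.\tag{2}$$
Suppose that $K$ is the second-order cone $\mathcal K^n=\{(x_1,x_2):\|x_2\|\le x_1\}$ and $\gamma(s)=se$ with $e=(1,0)$. Subtracting $\mu se$ shifts both spectral values by $\mu s$, so (2) is the spectral extension of $\phi(\mu,t)=\int|t-\mu s|d(s)\,ds$. All six functions of [16] arise in this way, the fourth up to the additive term $-\mu/2$.

For the orthant this is the construction of Chen and Mangasarian [3]. Its differentiability on second-order and semidefinite cones is proved through spectral formulas in [8,4]. For general convex sets, Qi and Sun [18] convolve over all of $\mathbb R^n$. For general cones, Chua and Li [5] define a smoothing implicitly through a barrier. Samakhoana and Grimmer [21] smooth the cone itself. Projections onto general convex sets can lack even directional derivatives [12], but irregularity at individual points does not settle (i), because the direction can be chosen freely. We have not found either question in the literature.

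Our results are as follows.

- If $n\le3$, then for every closed convex cone and almost every $e$, the line $\gamma(s)=se$ gives a smoothing function for every kernel (Theorem 2.1).
- If $n\ge4$, there is a proper cone for which every line $\gamma(s)=se$ fails with every kernel (Theorem 2.2).
- For every $n$ and every given closed convex cone, a small random $C^\infty$ perturbation of a line almost surely works with every kernel (Theorem 3.1).

Thus the $n$-dimensional convolution can always be replaced by a one-dimensional one, and straight lines suffice for all cones exactly when $n\le3$. The counterexample adapts the constructions of Besicovitch [1] and Nikodym [17], in a digit form modeled on that of Keich [11]. The idea of regularizing by averaging along a random path comes from Davie [6]; see also [2,9]. The paths in those works are Brownian or otherwise rough, whereas ours are infinitely differentiable.

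We close this section with some background. A closed convex cone is *proper* if it is pointed and has nonempty interior. Moreau's decomposition gives $x=P(x)+Q(x)$, $P(x)\perp Q(x)$, and
$$P\big(\alpha P(x)+\beta Q(x)\big)=\alpha P(x)\qquad(\alpha,\beta\ge0).\tag{3}$$
The maps $P$ and $|\cdot|$ are positively homogeneous and 1-Lipschitz, and $P$ is the gradient of the convex function $\frac12\|P\|^2$. Wherever the Jacobian $J(x)=P'(x)$ exists, it is symmetric, and
$$0\preceq J(x)\preceq I,\qquad J(x)P(x)=P(x),\qquad J(x)Q(x)=0.\tag{4}$$
We also use three facts about Lipschitz maps from $\mathbb R^n$ to $\mathbb R^n$ [7]. Such a map is differentiable almost everywhere. The points where it is nondifferentiable or has a singular Jacobian have an image of measure zero. Two such maps have the same Jacobian almost everywhere on the set where they coincide.

## 2. Smoothing functions along lines

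**Definition 2.1.** The map $\Phi$ is a *smoothing function* of $|x|$ if it is continuously differentiable on $\mathbb R_{++}\times\mathbb R^n$ and $\Phi(\mu,x)\to|x|$ as $\mu\downarrow0$. A vector $e$ is a *smoothing direction* for $K$ if (2) with $\gamma(s)=se$ is a smoothing function for some kernel.

It is convenient to allow signed weights. For $w\in L^1(\mathbb R)$, set
$$P_w(x):=\int\big[P(x-\gamma(s))-P(-\gamma(s))\big]w(s)\,ds,\qquad \mathcal W(\gamma):=\{w\in L^1:P_w\in C^1\}.$$

**Proposition 2.1.** *Let $K\subset\mathbb R^n$ be a closed convex cone.*

(a) *The map $\Phi(\mu,\cdot)$ is 1-Lipschitz, and $\|\Phi(\mu,x)-|x|\|\le\mu\int\|\gamma(s)\|d(s)\,ds$.*

(b) *$\mathcal W(\gamma)$ is a closed subspace of $L^1$, and $\Phi$ is a smoothing function if and only if $d\in\mathcal W(\gamma)$.*

(c) *If $e$ is a smoothing direction and $\gamma(s)=se$, then $\mathcal W(\gamma)=L^1$.*

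(d) *If $K$ is semialgebraic, almost every $e$ is a smoothing direction.*

**Proof.** (a) This holds because $|\cdot|$ is 1-Lipschitz.

(b) We have $P_w(0)=0$, and $P_w$ has Lipschitz constant at most $\|w\|_1$. This gives closedness. The second claim follows from (a), together with $\Phi(\mu,x)=\mu\Phi(1,x/\mu)$ and $\Phi(1,x)=2P_d(x)-x+\text{const}$.

(c) Replacing $w$ by $w(\cdot-t)$ changes $P_w(x)$ into $P_w(x-te)-P_w(-te)$. Replacing it by $w_\mu:=\mu^{-1}w(\cdot/\mu)$ gives $\mu P_w(x/\mu)$. So the closed subspace $\mathcal W(\gamma)$ is invariant under translations and dilations. If it contains a kernel $d$, it therefore contains $w*d_\mu$ for every $w\in L^1$. Finally, $w*d_\mu\to w$ in $L^1$ as $\mu\downarrow0$.

(d) The semialgebraic map $P$ is $C^1$ outside the zero set of a nonzero polynomial. If the leading form of this polynomial does not vanish at $e$, every line parallel to $e$ meets the zero set in finitely many points. Dominated convergence then gives $P_w\in C^1$. □

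By (c), question (i) does not depend on the kernel. In dimension three, the identities (4) allow us to remove the assumption in (d).

**Theorem 2.1.** *Let $K\subset\mathbb R^n$ be a closed convex cone with $n\le3$. Then almost every $e$ is a smoothing direction. For $n=3$, it suffices that $e\neq0$ satisfy the following conditions.*

(i) *Neither $\partial K$ nor $\partial K^\circ$ contains a segment parallel to $e$.*

(ii) *$P$ is differentiable at $e$ and at $-e$.*

(iii) *Whenever $|z|=\pm e$, the map $|\cdot|$ is differentiable at $z$ with nonsingular Jacobian.*

**Proof.** Cones in dimension at most two are polyhedral, so let $n=3$. Conditions (ii) and (iii) hold for almost every $e$ by the facts recalled in Section 1. So does (i). Indeed, a cone with empty interior lies in a plane. For a cone with nonempty interior, a boundary segment lies either on a line through the origin or in one of at most countably many two-dimensional faces.

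Fix such an $e$. Let $S$ be the set of $x$ for which $J(x-se)$ exists for almost every $s$. This set has full measure, and
$$P_w'(x)=\int J(x-se)w(s)\,ds\qquad(x\in S).$$
Take any $x^0\in\mathbb R^3$ and any sequence $x^i\to x^0$ in $S$ such that $J_i(s):=J(x^i-se)$ converges weakly-$*$ in $L^\infty$ to some $M(s)$. We shall show that $M$ depends only on $x^0$. By weak-$*$ compactness, $P_w'|_S$ then has a limit at every point. The Lipschitz map $P_w$ therefore has a derivative with a continuous version, and so is $C^1$.

Write $p(s)=P(x^0-se)$ and $q(s)=Q(x^0-se)$, and define $p_i,q_i$ likewise from $x^i$. These converge uniformly to $p,q$. Passing to the limit in
$$J_ip_i=p_i,\qquad J_iq_i=0,\qquad J_ie=-p_i'\tag{5}$$
gives $Mp=p$, $Mq=0$ and $Me=-p'$ almost everywhere. This determines $M(s)$ wherever $p(s),q(s),e$ span $\mathbb R^3$. Also, $M=I$ where $x^0-se\in\operatorname{int}K$, and $M=0$ where $x^0-se\in\operatorname{int}K^\circ$. By (i), the line meets $\partial K\cup\partial K^\circ$ in finitely many points.

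It remains to determine $M$ near a point $s_0$ at which $p(s_0)$ and $q(s_0)$ are nonzero and their span contains $e$. These vectors lie in $\partial K$ and $\partial K^\circ$, so neither is parallel to $e$. Hence they have positive multiples $\bar p,\bar q$ with
$$e=\epsilon_1\bar p+\epsilon_2\bar q,\qquad \epsilon_1,\epsilon_2\in\{1,-1\}.$$
The point $z=\bar p+\bar q$ satisfies $z=\pm e$ or $|z|=\pm e$, so $J(z)$ exists. Let $\nu$ be a unit vector orthogonal to $\bar p$ and $\bar q$. By (4), $J(z)\nu=c\nu$ with $0\le c\le1$. Moreover,
$$\kappa:=\epsilon_1c+\epsilon_2(1-c)\ne0.$$
This is clear if $\epsilon_1=\epsilon_2$. Otherwise it follows from (iii), since $2c-1$ is an eigenvalue of $2J(z)-I$.

Apply (3) at $z+\tau\nu$ and use the Lipschitz continuity of $P$. Uniformly for $\alpha,\beta$ in compact subsets of $(0,\infty)$, we obtain
$$P(\alpha\bar p+\beta\bar q+t\nu)=\alpha\bar p+t\,\frac{\alpha c}{\Delta}\,\nu+o(t),\qquad \Delta:=\alpha c+\beta(1-c).\tag{6}$$
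For $s$ near $s_0$, write $x^i-se=\alpha_i(s)\bar p+\beta_i(s)\bar q+t_i\nu$. Then $t_i\to0$, and $\alpha_i,\beta_i$ converge to positive affine functions $\alpha,\beta$ with slopes $-\epsilon_1,-\epsilon_2$. Put $j(s)=\alpha(s)c/\Delta(s)$. We claim that $M\nu=j\nu$ near $s_0$.

If $t_i=0$ infinitely often, this follows directly from (6). Otherwise, write
$$p_i=\alpha_i\bar p+t_ir_i,\qquad q_i=\beta_i\bar q+t_i(\nu-r_i).$$
By (6), $r_i\to j\nu$ uniformly. Solve the first two identities of (5) for $J_i\bar p$ and $J_i\bar q$, insert the results into the third, and divide by $t_i$. This gives
$$J_i\left[\frac{\epsilon_1r_i}{\alpha_i}+\frac{\epsilon_2(\nu-r_i)}{\beta_i}\right]=r_i'+\frac{\epsilon_1r_i}{\alpha_i}.$$
Taking limits in the sense of distributions yields
$$\frac{\kappa}{\Delta}\,M\nu=\Big(j'+\frac{\epsilon_1j}{\alpha}\Big)\nu=\frac{\kappa}{\Delta}\,j\nu.$$
Since $\kappa\ne0$, the claim follows, and $M$ is determined almost everywhere. □

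In dimension four, (5) leaves one direction uncontrolled. We exploit this by changing the curvature of $\mathcal K^4$ on many thin strips. Two lemmas are needed, the first of which describes the strips.

Fix an integer $N\ge1$. Put $t_i=3+(i-1)/N$ for $i\ge1$. For $1\le j\le N$, put
$$\omega_j=\frac{10^{1-j}}N,\qquad T_j=\Big(t_j,\ t_j+\frac1{9N}\Big).$$
The *windows* $T_j\subset(3,4)$ have total length $1/9$. A *center line of level $j$* is a function
$$c(t)=l+\sum_{i<j}\delta_i10^{-i}(t-t_i),\qquad l\in\mathbb Z,\quad \delta_i\in\{0,\dots,9\}.$$
Its *strip* is $\{(t,y):t\in T_j,\ |y-c(t)|<\omega_j/2\}$. Let $O_N$ be the union of all the strips.

**Lemma 2.1.** (a) *The strips are pairwise disjoint.*

(b) *Let $t_*\le1$ and $y_*\in\mathbb R$. There is a nonempty open interval of slopes in $[-2,2]$ such that every line $L$ through $(t_*,y_*)$ with one of these slopes has the following property. For each $j\le N$, some center line $c$ of level $j$ satisfies $|L-c|<\omega_j/6$ on $T_j$.*

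(c) *If the slope of a line $L$ has modulus at least $9N+1$, then $\{t:(t,L(t))\in O_N\}$ has measure at most $1/N$.*

**Proof.** (a) Compare two center lines of level $j$ at a point $t\in T_j$. If their integers $l$ differ, their distance is at least $1-\sum_{i<j}9\cdot10^{-i}=10^{1-j}\ge\omega_j$. Otherwise, let $i<j$ be the first index at which their digits differ. Their distance is then at least
$$10^{-i}(t-t_i)-10^{-i}(t-t_{i+1})=10^{-i}/N\ge\omega_j.$$

(b) The numbers $a_i=10^{-i}(t_i-t_*)$ satisfy $a_i\le9\sum_{k>i}a_k$. By greedy choice of digits, the sums $\sum_i\delta_ia_i$ therefore fill the interval $[0,9\sum_ia_i]\supset[0,2]$. Choose $l$ and digits with $y_*=l-\sum_i\delta_ia_i$. The line
$$L(t)=l+\sum_{i\ge1}\delta_i10^{-i}(t-t_i)$$
passes through $(t_*,y_*)$ and has slope in $[0,1]$. On $T_j$, its $j$th term lies in $[0,\omega_j/10]$. The later terms are nonpositive, with sum at least
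$$-\frac9N\sum_{k\ge1}k\,10^{-j-k}=-\frac{\omega_j}9.$$
So $L$ is within $\omega_j/9$ of a center line of level $j$ on $T_j$. All sufficiently close slopes have the required property.

(c) Center lines have slopes in $[0,1]$. Hence $L-c$ runs through an interval of length at least one as $t$ runs through $T_j$. It is thus within $\omega_j/2$ of an integer on a fraction at most $2\omega_j$ of $T_j$. There are $10^{j-1}$ center lines modulo integer shifts, so $L$ lies in $O_N$ on a fraction at most $2/N$ of each window. □

We now construct the cone. Fix $\psi\in C_c^\infty(-\frac12,\frac12)$ with $\psi(r)=r^2/2$ for $|r|\le\frac13$. In the rest of this section, $C$ denotes constants depending only on $\psi$. Let $0<\varepsilon\le1$ and $\eta=\varepsilon/2000$. Choose integers $N_m$ with $\sum_{m\ge1}1/N_m\le\eta$, and put $\sigma_m=2^{-m}$ and $R=[3,4]\times[-2,2]$.

We define inductively numbers $\ell_m>0$, maps and open sets
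$$\Lambda_m(t,y)=(t,\ \sigma_mt+\ell_my),\qquad \Omega_m=\Lambda_m(O_{N_m}),$$
and smooth functions $v_m$ with compact support in $\Omega_m$. At stage $m$, take $N=N_m$ and choose two smooth cutoffs with values in $[0,1]$.

- The function $\chi_m(t)$ has compact support in the union of the windows. It equals one near a compact set $E_m$ of measure at least $\frac19-\eta$.
- The function $\zeta_m(t,y)$ has compact support in $\{|y|<3\}$. It vanishes near the supports of $v_1,\dots,v_{m-1}$, and equals one near the compact set $R_m:=R\setminus(\Omega_1\cup\dots\cup\Omega_{m-1})$.

On the strip of a center line $c$ of level $j$, let
$$U_m(t,y)=\chi_m(t)\,\omega_j^2\,\psi\big((y-c(t))/\omega_j\big),$$
and let $U_m=0$ outside the strips. By Lemma 2.1(a), $U_m$ is well defined. It is smooth and periodic in $y$, with $|\partial_y^2U_m|\le\|\psi''\|_\infty$. Set
$$v_m=\ell_m^2\,\zeta_m\cdot(U_m\circ\Lambda_m^{-1}).$$
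As $\ell_m\to0$, we have $v_m\to0$ in $C^1$ and, uniformly,
$$\nabla^2v_m-\zeta_m\cdot(\partial_y^2U_m\circ\Lambda_m^{-1})\,(-\sigma_m,1)^T(-\sigma_m,1)\to0.$$
We can therefore choose $\ell_m$ so small that
$$\|v_m\|_{C^1}\le2^{-m},\qquad \|\nabla^2v_m\|\le2\|\psi''\|_\infty+1,\qquad \ell_m\le\frac{\sigma_m}{4(9N_m+1)},\tag{7}$$
and that $\chi_m$ and $\zeta_m$ equal one within distance $\ell_m$ of $E_m$ and $R_m$, respectively.

The supports of the $v_m$ are disjoint, so $v=\sum_mv_m$ is $C^1$ and its gradient has Lipschitz constant at most $C$. For $z\in\mathbb R^3$, put
$$u_0(z)=z_1\,v(z_2/z_1,\ z_3/z_1)\quad\text{if }z_1>0,\qquad u_0(z)=0\quad\text{otherwise}.$$
Let $u$ be the sum of $u_0$ and its two images under cyclic permutation of the coordinates. On the support of $u_0$, away from the origin, $z_2$ is the strictly largest coordinate in modulus. Hence the three supports meet only at the origin. Finally, define
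$$h(z)=\|z\|+\varepsilon u(z),\qquad K=\{(x_1,x_2)\in\mathbb R\times\mathbb R^3:h(x_2)\le x_1\}.\tag{8}$$

Let $J$ and $J_0$ be the Jacobians of the projections onto $K$ and $\mathcal K^4$. We compare them through
$$\Theta(t,y)=\int_{-1}^1\operatorname{tr}(J_0-J)(x_1,1,t,y)\,dx_1,\qquad(t,y)\in R.$$
Call $(t,y)\in R_m$ an *$m$-core point* if $(t,y)=\Lambda_m(t,Y)$, where $t\in E_m\cap T_j$ and $|Y-c(t)|<\omega_j/6$ for some center line $c$ of level $j$ at stage $m$.

**Lemma 2.2.** *For all sufficiently small $\varepsilon$, the set $K$ is a proper cone, $\Theta$ is defined almost everywhere on $R$, and the following hold.*

(a) *$|\Theta|\le8$, and $\Theta=0$ almost everywhere on $R\setminus\bigcup_m\Omega_m$.*

(b) *For all large $m$, we have $\Theta\ge\varepsilon/5$ at every $m$-core point.*

**Proof.** Write $\hat z=z/\|z\|$. The partial sums defining $u$ are smooth off the origin. Their Hessians annihilate $z$ and have norm at most $C/\|z\|$. The Hessian of $\|z\|$ is $(I-\hat z\hat z^T)/\|z\|$. So for small $\varepsilon$, the function $h$ is convex and positive off the origin, and $K$ is proper. The set where $J$ does not exist is a cone of measure zero. Hence $\Theta$ is defined almost everywhere, and $|\Theta|\le8$ by (4).

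Let $x=(x_1,x_2)$ with $|x_1|\le1$, $x_2=(1,t,y)$ and $(t,y)\in R$. Since $\|x_2\|\ge3$, we have $x\notin K\cup K^\circ$ for small $\varepsilon$. Thus $P(x)=(h(z),z)$, where $z\ne0$ and
$$x_1=h(z)-\lambda,\qquad x_2=z+\lambda\nabla h(z),\qquad 0<\lambda\le\|x\|\le6.\tag{9}$$
The point $z'=(\|z\|+\lambda)\hat z$ satisfies $x_2-z'=\varepsilon\lambda\nabla u(z')$. The gradient $\nabla u$ is bounded by $C$ and is $C$-Lipschitz outside the unit ball. For small $\varepsilon$, it follows that
$$\|z'-x_2\|\le12\,\varepsilon\,\|\nabla u(x_2)\|.\tag{10}$$

(a) Outside $\bigcup_m\Omega_m$ we have $u(x_2)=0$ and $\nabla u(x_2)=0$. By (9) and (10), the projections of $x$ onto $K$ and $\mathcal K^4$ then coincide. On the set where the projections coincide, their Jacobians agree outside a cone of measure zero. This proves (a).

(b) Near an $m$-core point,
$$v=\tfrac12f^2,\qquad f(t,y):=y-\sigma_mt-\ell_mc(t),$$
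and $|f|<\ell_m\omega_j/6$ at the point itself. So $\|\nabla u(x_2)\|\le C\ell_m\omega_j$. By (10), the point $(z_2/z_1,z_3/z_1)$ is within $C\varepsilon\ell_m\omega_j$ of $(t,y)$. For small $\varepsilon$, independently of $m$, we therefore have $|f|<\ell_m\omega_j/3$ and $\chi_m=\zeta_m=1$ near that point as well. Since the supports are disjoint, $v=v_m=\frac12f^2$ there. Consequently $h$ is smooth near $z$, and
$$\nabla^2h(z)=\frac{I-\hat z\hat z^T}{\|z\|}+\frac{\varepsilon}{z_1}\,\nu\nu^T,$$
where $\nu\perp z$ and the third coordinate of $\nu$ is one.

By the implicit function theorem applied to (9), $J(x)$ exists, and
$$\operatorname{tr}J(x)=\operatorname{tr}\big[(\Gamma+\lambda\nabla^2h(z))^{-1}\Gamma\big],\qquad \Gamma=I+\nabla h(z)\nabla h(z)^T.$$
As $m\to\infty$, uniformly over core points, we have $\nabla h(z)=\hat z+o(1)$ and $\lambda/\|z\|=k+o(1)$, where
$$k=\frac{\|x_2\|-x_1}{\|x_2\|+x_1}\in[\tfrac12,2].$$
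Since $\|\nu\|^2/z_1\ge1/\|z\|$, we obtain
$$\operatorname{tr}J(x)\le1+\frac1{1+k}+\frac1{1+k+\varepsilon k}+o(1),\qquad \operatorname{tr}J_0(x)=1+\frac2{1+k}.$$
Hence
$$\operatorname{tr}(J_0-J)(x)\ge\frac{\varepsilon k}{2(1+k)^2}-o(1)\ge\frac\varepsilon9-o(1).$$
Integration over $x_1\in[-1,1]$ proves (b). □

**Theorem 2.2.** *For every $n\ge4$ there is a proper cone in $\mathbb R^n$ with no smoothing direction. For $n=4$, it can be chosen of the form $\{h(x_2)\le x_1\}$, with $h$ arbitrarily close to the Euclidean norm in the $C^{1,1}$ norm on the unit sphere.*

**Proof.** It suffices to treat the cone (8), since $K\times\mathbb R_+^{n-4}$ then works for $n>4$. The closeness assertion holds because $u$ is bounded in $C^{1,1}$ on the sphere independently of $\varepsilon$.

Fix $t_*,y_*\in[-1,1]$. For almost every $\sigma\in[-\frac15,\frac15]$, define
$$G(\sigma)=\int_3^4\Theta\big(t,\ y_*+\sigma(t-t_*)\big)\,dt.$$

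*Step 1: $G$ has no continuous version.* Call $\sigma$ *transversal to stage $m$* if $|\sigma-\sigma_m|\ge\sigma_m/4$. By (7), $\Lambda_m^{-1}$ maps a line of such a slope to a line whose slope has modulus at least $9N_m+1$. By Lemma 2.1(c), the original line lies in $\Omega_m$ for a set of $t$ of measure at most $1/N_m$.

Every $\sigma\in[\frac54\sigma_m,\frac32\sigma_m]$ is transversal to all stages. For $m\ge3$ and almost every such $\sigma$, Lemma 2.2(a) gives
$$|G(\sigma)|\le8\eta=\varepsilon/250.\tag{11}$$

Next, apply Lemma 2.1(b) to the point $\Lambda_m^{-1}(t_*,y_*)$ and map the resulting lines by $\Lambda_m$. We obtain lines through $(t_*,y_*)$ whose slopes fill an open interval and satisfy $|\sigma-\sigma_m|\le2\ell_m\le\sigma_m/4$. These slopes are transversal to every other stage.

On such a line, discard the $t$ for which the point lies in some $\Omega_{m'}$ with $m'\ne m$. Also discard the $t$ that lie in a window of stage $m$ but not in $E_m$. The discarded set has measure at most $2\eta$. The remaining $t\in E_m$ give $m$-core points, and all other remaining $t$ give points outside $\bigcup_{m'}\Omega_{m'}$. For large $m$ and almost every slope in the interval, Lemma 2.2 yields
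$$G(\sigma)\ge\Big(\frac19-2\eta\Big)\frac\varepsilon5-16\eta>\frac{\varepsilon}{100}.\tag{12}$$
The intervals in (11) and in (12) both accumulate at $\sigma=0$, which proves Step 1.

*Step 2: a smoothing direction would give $G$ a continuous version.* Let $e=(e_1,e_2)\in\mathbb R\times\mathbb R^3$ be a smoothing direction. By Proposition 2.1(c), every $P_w$ is $C^1$, and the same holds for nonzero multiples of $e$. Note that $J_0$ is continuous at all the points used to define $\Theta$.

If $e=0$, then $P$ is $C^1$. If $e_2=0$ and $e_1\ne0$, then $\int_{-1}^1J(x_1,1,t,y)\,dx_1$ equals $P_w'(0,1,t,y)$ almost everywhere, for a suitable $w$. In both cases $\Theta$ has a continuous version, and so does $G$.

Now let $e_2\ne0$. The cone is invariant under cyclic permutations of the last three coordinates. After such a permutation and a scaling, we may assume $e=(e_1,1,t_*,y_*)$ with $t_*,y_*\in[-1,1]$. Since $J$ is homogeneous of degree zero,
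$$J\big(x_1,1,t,y_*+\sigma(t-t_*)\big)=J\big((a,0,1,\sigma)-se\big),\qquad a=\frac{x_1-e_1}{t-t_*},\quad s=\frac{-1}{t-t_*}.$$
Change variables from $(x_1,t)$ to $(a,s)$. For almost every $\sigma$, the contribution of $J$ to $G(\sigma)$ becomes
$$-\int\operatorname{tr}P_{w_a}'(a,0,1,\sigma)\,da.$$
The weights $w_a$ do not depend on $\sigma$, are bounded in $L^1$, and vanish for $a$ outside a bounded set. By dominated convergence, this expression is continuous in $\sigma$. This contradicts Step 1. □

## 3. Smoothing functions along curves

The counterexample uses the rigidity of lines. We now show that an arbitrarily small smooth perturbation removes the obstruction for any given cone.

Choose $b_j\in C_c^\infty(0,1)$ with $0\le b_j\le1$, such that $b_j=1$ outside a subset of $(0,1)$ of measure at most $j^{-2}$, and $\|b_j^{(k)}\|_\infty=O(j^{2k})$ for each $k$. Let $\xi_{j,l}$, for $j\ge1$ and $l\in\mathbb Z$, be independent and uniformly distributed in $[-1,1]^n$. For $e\in\mathbb R^n$ and $\varepsilon>0$, put
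$$\gamma(s)=se+\varepsilon\sum_{j\ge1}2^{-j}\sum_{l\in\mathbb Z}b_j(j^6s-l)\,\xi_{j,l}.\tag{13}$$

**Theorem 3.1.** (a) *Every realization of (13) is $C^\infty$. For each $k\ge0$, the $k$th derivative of $\gamma(s)-se$ is bounded by $C_k\varepsilon$, with a nonrandom constant $C_k$ independent of $\varepsilon$.*

(b) *Let $K\subset\mathbb R^n$ be any closed convex cone. With probability one, (2) is a smoothing function of $|x|$ for all kernels simultaneously.*

The law of $\gamma$ does not depend on $K$, but the exceptional event in (b) may.

**Proof.** (a) For fixed $j$, the summands have disjoint supports. So the $k$th derivative of the $j$th term is $O(\varepsilon j^{8k}2^{-j})$, which is summable.

(b) Let $P^{j}$ be a standard mollification of $P$ at scale $4^{-j}$, and put $D_j=P^{j+1}-P^{j}$. Then $P=P^1+\sum_jD_j$, and
$$\|D_j\|_\infty\le C4^{-j},\qquad\|D_j'\|_\infty\le2,\qquad\|D_j''\|_\infty\le C4^j.\tag{14}$$
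Fix a compact interval $T$ and a ball $V\subset\mathbb R^n$. Constants may now depend on $n,\varepsilon,T,V$. We claim that, almost surely,
$$\sup_{x\in V}\Big\|\int_TD_j'(x-\gamma(s))\,ds\Big\|=O(j^{-2})\qquad(j\to\infty).\tag{15}$$

Fix $j$, a point $x$, and an entry $g=\partial_i(D_j)_k$ of $D_j'$. Condition on all $\xi_{j',l}$ with $j'\ne j$. The random variables
$$X_l=\int_{T\cap[lj^{-6},\,(l+1)j^{-6}]}g(x-\gamma(s))\,ds$$
are then independent, because $X_l$ depends only on $\xi_{j,l}$. At most $Cj^6$ of the intervals meet $T$, and $|X_l|\le2j^{-6}$.

We first estimate the mean. If $b_j(j^6s-l)=1$, the integrand has the form $g(y-\varepsilon2^{-j}\xi_{j,l})$ with $y$ fixed. Integrating first in the $i$th coordinate of $\xi_{j,l}$ bounds the modulus of its expectation by
$$\frac{\|D_j\|_\infty}{\varepsilon2^{-j}}\le C2^{-j}.$$
The remaining $s\in T$ form a set of measure at most $Cj^{-2}$. So the conditional mean of $\sum_lX_l$ has modulus at most $Cj^{-2}$.

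Hoeffding's inequality [10] states that a sum of independent variables with ranges of lengths $r_l$ deviates from its mean by more than $\tau$ with probability at most $2\exp(-2\tau^2/\sum r_l^2)$. Taking $\tau=j^{-2}$ and removing the conditioning, we get
$$\Pr\Big(\Big|\int_Tg(x-\gamma(s))\,ds\Big|>Cj^{-2}\Big)\le2\exp(-cj^2)$$
for some $c>0$.

Apply this to all $n^2$ entries and all points of an $8^{-j}$-net of $V$ with at most $C8^{jn}$ points. Since $\sum_j8^{jn}\exp(-cj^2)<\infty$, the Borel–Cantelli lemma gives the bound in (15) on the nets. By (14), passing from the net to an arbitrary point of $V$ changes the integral by at most $C4^j8^{-j}$. This proves (15).

Almost surely, (15) holds for all intervals with rational endpoints and all balls of integer radius about the origin. For each such interval, the series
$$\int_TP(x-\gamma(s))\,ds=\int_TP^1(x-\gamma(s))\,ds+\sum_j\int_TD_j(x-\gamma(s))\,ds$$
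converges locally in $C^1$. Hence the indicator of $T$ belongs to $\mathcal W(\gamma)$. These indicators span a dense subspace of $L^1$, and Proposition 2.1(b) completes the proof. □

## 4. Smoothing Newton method

Let $\Phi$ be a smoothing function of the form (2). By Theorem 3.1, one exists for every closed convex cone and every kernel. For $z=(\mu,x)$, define
$$H(z)=\big(\mu,\ Ax+B\Phi(\mu,x)-b\big).$$
We use the iteration of [16, Algorithm 3.1].

**Algorithm 4.1.**

**Step 0** Choose $\delta,\sigma\in(0,1)$ and $z^0=(\mu_0,x^0)$ with $\mu_0>0$. Choose $\beta>1$ with $\min\{1,\|H(z^0)\|^2\}\le\beta\mu_0$. Set $k=0$.

**Step 1** Put $\tau_k=\min\{1,\|H(z^k)\|\}$ and solve $H(z^k)+H'(z^k)\triangle z^k=(\tau_k^2/\beta,0)$.

**Step 2** Take the largest $\alpha_k\in\{1,\delta,\delta^2,\dots\}$ with
$$\|H(z^k+\alpha_k\triangle z^k)\|\le\big[1-\sigma(1-1/\beta)\alpha_k\big]\|H(z^k)\|.$$

**Step 3** Put $z^{k+1}=z^k+\alpha_k\triangle z^k$, increase $k$, and return to Step 1.

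Once continuous differentiability is available, convergence follows from the standard argument of Qi, Sun and Zhou [19]. We include it to show that no other property of the cone is needed.

**Theorem 4.1.** *Let $K$ be a closed convex cone, let $\Phi$ be a smoothing function of the form (2), and suppose $\sigma_{\min}(A)>\sigma_{\max}(B)$. Then Algorithm 4.1 is well defined, $\mu_k\to0$, and $x^k$ converges to the unique solution of (1).*

**Proof.** The map $x\mapsto A^{-1}(b-B|x|)$ is a contraction, so (1) has a unique solution $x^\star$. By Proposition 2.1(a), $\|\partial\Phi/\partial x\|\le1$. Hence $H'(z)$ is nonsingular for $\mu>0$. The same proposition gives a constant $C$ with
$$\big(\sigma_{\min}(A)-\sigma_{\max}(B)\big)\|x-x^\star\|\le\|Ax+B|x|-b\|\le C\|H(z)\|.\tag{16}$$

Suppose that $\mu_k\ge\tau_k^2/\beta>0$, as holds for $k=0$. For $\alpha\in[0,1]$, the first component of $z^k+\alpha\triangle z^k$ is $(1-\alpha)\mu_k+\alpha\tau_k^2/\beta\ge\tau_k^2/\beta$. Since $\tau_k^2\le\|H(z^k)\|$,
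$$\|H(z^k+\alpha\triangle z^k)\|\le\big[1-(1-1/\beta)\alpha\big]\|H(z^k)\|+o(\alpha).\tag{17}$$
So Step 2 terminates, $\tau_{k+1}\le\tau_k$, and $\mu_{k+1}\ge\tau_{k+1}^2/\beta>0$.

Assume that the decreasing sequence $\|H(z^k)\|$ has a positive limit. Then $\mu_k$ is bounded away from zero, and by (16) the iterates lie in a compact subset of $\mathbb R_{++}\times\mathbb R^n$. By continuity of $H'$, the directions $\triangle z^k$ are bounded and the remainder in (17) is uniform in $k$. The steps $\alpha_k$ are therefore bounded away from zero, which forces $\|H(z^k)\|\to0$, a contradiction. Thus $H(z^k)\to0$, and (16) gives $x^k\to x^\star$. □

In summary, the construction of [16] extends along suitable straight lines to all closed convex cones exactly when $n\le3$, and along slightly bent lines in every dimension. Theorem 4.1 assumes exact evaluation of $\Phi$ and its Jacobian, and it asserts no local rate. We have not studied quadrature errors or numerical performance, and we do not know whether the curve in Theorem 3.1 can always be chosen real analytic.
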